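# Iterated regression methods for continuous-time reinforcement learning without discretization error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax error of learning to control a uniformly elliptic diffusion from $n$ transitions recorded at time step $h$. The state space is the $d$-dimensional torus, $d\ge2$, and there are finitely many actions. The drift, diffusion matrix and reward are unknown $C^s$ functions. For every $h$ below a threshold independent of $n$, the minimax suboptimality against the continuous-time optimum has order
$$\min\Big\{1,\ (nh)^{-s/(2s+d)}+(h/n)^{s/(2s+d+4)}\Big\}.$$
In particular, it tends to zero at a fixed time step, whereas the known bounds for Bellman and multistep methods retain a power of $h$. The rate is attained by regression followed by a contractive iteration, and the lower bound covers adaptive data collection. For $s\ge2+d/2$, the value of a smooth policy is estimated at the optimal rate $(nh)^{-1/2}$. No reversibility is assumed. The constants depend on the dimension, and arithmetic complexity is not analysed.

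## 1 Introduction

This paper studies how well one can solve the control problem
$$
\begin{aligned}
dX_t&=b^{a_t}(X_t)\,dt+S^{a_t}(X_t)^{1/2}\,dW_t,\\
V^*(x)&=\sup_{(a_t)}\mathbb E_x\int_0^\infty e^{-\beta t}r^{a_t}(X_t)\,dt
\end{aligned}\tag{1.1}
$$
from observations made at a time step $h$. Here $X_t\in\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and $\beta>0$. The control is progressively measurable with values in a finite set $\mathcal A$, $|\mathcal A|\ge2$. The coefficients $b^a,S^a,r^a$ are unknown.

For a Borel policy $\pi:\mathbb T^d\to\mathcal A$, let $V^\pi$ be the expected reward under $a_t=\pi(X_t)$. If there are several weak solutions, we take the infimum over them. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb T^d)$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product. Operators act on vectors componentwise.

Many controlled systems evolve continuously but are recorded at a frequency that the learner cannot change. The data then show neither what happens between observations nor what faster switching would achieve. Two lines of research address this loss of information.

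The first belongs to reinforcement learning. One can treat the data as coming from a Markov decision process and bound the resulting discretization error [2, 19]. One can also approximate the generator of the diffusion [17, 27, 28, 29]. Statistical guarantees under ellipticity are given in [15, 16], and recent model-free algorithms in [10, 25]. The choice of $h$ under a data budget is analysed in [26] for Monte Carlo evaluation of linear-quadratic systems.

The second is the statistics of diffusions sampled at low frequency. Different generators can share a transition kernel, a phenomenon called aliasing. It can be excluded by reversibility [9] or, in linear models, by sufficiently fine sampling [8]. Optimal nonparametric rates are known for scalar diffusions [5, 7]. The multidimensional results of [1, 18] treat reversible models with one unknown scalar function. These spectral methods allow any fixed $h$, but they use self-adjointness, which fails for a general drift in (1.1).

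For general nonlinear dynamics, the smallest known discretization errors come from multistep formulas
$$
L\varphi(x)\approx\frac1h\sum_{j=0}^J c_j\,\mathbb E_x[\varphi(X_{jh})],\tag{1.2}
$$
where $L$ is the generator and the $c_j$ are finite-difference weights. Under smoothness conditions that grow with $J$, they give an error $O(h^J)$ for policy evaluation [17, 27, 28] and for control [29]. This term does not decrease with the sample size. To our knowledge, it has remained open whether such a term is unavoidable, and what the optimal error is as a function of $n$ and $h$.

We answer both questions with an iterated Dynkin regression (IDR) method. It replaces (1.2) by the exact identity
$$
\frac{\mathbb E_x[\varphi(X_h)]-\varphi(x)}h=ML\varphi(x),\qquad M=\frac1h\int_0^he^{tL}\,dt.\tag{1.3}
$$
The left side is a regression function. The operator $M$ is unknown, so we invert the one belonging to the current model, update the model, and repeat. We prove that this contracts towards the true model from every starting point. Put
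$$
\varepsilon(n,h)=(nh)^{-\frac s{2s+d}}+(h/n)^{\frac s{2s+d+4}}.\tag{1.4}
$$
For all $h$ below a threshold $h_0$ independent of $n$, we obtain the following results.

- The transition kernels at step $h$ determine the drift and the full diffusion matrix, with a Lipschitz stability estimate (Theorem 3.3).
- The minimax suboptimality has order $\min\{1,\varepsilon(n,h)\}$, with no logarithmic gap (Theorems 3.4 and 4.1).
- If the step can be chosen, $h\asymp n^{-2/(2s+d+2)}$ is optimal. Choosing steps in $(0,1]$ adaptively does not improve the rate (Theorem 4.1).
- For $s\ge2+d/2$, a smooth policy can be evaluated at the optimal rate $(nh)^{-1/2}$ (Theorems 3.5 and 4.1).

Several ingredients are classical. Fitting a diffusion to its finite-time conditional moments has been used numerically in physics [11], and our iteration is a form of defect correction [21]. We also use local polynomials, Assouad's method [23] and one-step bias correction [3]. The new estimates are the contraction bound, uniform in $h$, of Lemmas 3.1 and 3.2, and the information bound of Lemma C.2.

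Section 2 fixes the model class and states the analytic results we use. Subsection 3.1 constructs the method and Subsection 3.2 bounds its error. Section 4 gives the lower bounds and two examples, and Section 5 concludes. The statistical proofs are in the appendices.

## 2 Preliminaries

This section introduces the coefficient class, a family of test functions, and the standard estimates for elliptic operators.

### 2.1 Coefficients and test functions

Fix a non-integer $s>0$ and numbers $B\ge1$ and $0<\lambda\le1$. Put $\alpha=s-\lfloor s\rfloor$. Let $\mathcal R$ be the closed ball of radius $B$ in $C^s(\mathbb T^d)$. Let $\Theta$ be the set of pairs $\theta=(b,S)$ with entries in $\mathcal R$ such that $S$ is symmetric and $S\ge\lambda I$.

Both sets are convex and compact in $L^p$ for $1<p<\infty$. We denote the nearest-point projection onto either set by $\Pi$. By the triangle inequality, $\Pi$ at most doubles the distance to any point of the set.

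For any pair $\theta=(b,S)$ with $S$ symmetric, define
$$L_\theta=b\cdot\nabla+\tfrac12\sum_{i,j}S_{ij}\partial_i\partial_j .$$
This operator is linear in $\theta$. Let $\varphi$ be the vector of real and imaginary parts of $e^{2\pi\mathrm i\ell\cdot x}$, where $\ell$ ranges over $e_i$ and $e_i+e_j$, $i<j$. We have
$$e^{-2\pi\mathrm i\ell\cdot x}L_\theta e^{2\pi\mathrm i\ell\cdot x}=2\pi\mathrm i\,\ell\cdot b-2\pi^2\ell^\top S\ell .$$
By polarization, there is a fixed smooth matrix function $\mathcal J$ such that
$$\mathcal J(x)\,L_\theta\varphi(x)=\theta(x)\qquad\text{for all }\theta\text{ and }x.\tag{2.1}$$

### 2.2 Estimates for diffusion semigroups and Bellman equations

For $\theta\in\Theta$, let $P_t=P_t^\theta$ be the transition semigroup of $L=L_\theta$. Positive constants $c,C$ may depend on $d,s,B,\lambda,\beta,|\mathcal A|$, the exponent $p$ and the coverage constant $\mu$ introduced below. They never depend on $n$, $h$ or the model within the class. We use the following known results.

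**(E1) $L^p$ theory** [14, Chapter 3], [6, Chapter 1]. For $1<p<\infty$, the operator $L$ with domain $W^{2,p}$ generates $P_t$ on $L^p$, and
$$
\begin{gathered}
\|P_tf\|_p\le C\|f\|_p\quad(t\ge0),\qquad \|LP_tf\|_p\le C_1t^{-1}\|f\|_p\quad(0<t\le1),\\
\|w\|_{W^{2,p}}\le C(\|w\|_p+\|Lw\|_p).
\end{gathered}
$$
For $t>1$, the first bound follows from the boundedness of the transition density at time one. If $s>2$, the adjoint $L^*$ is a second-order elliptic operator with Hölder coefficients, and these statements also hold for $L^*$ and $P_t^*$ with $p=2$.

**(E2) Schauder theory** [13, Chapter IV], [14, Chapter 3]. For $t,u\in[0,1]$,
$$
\begin{gathered}
\|w\|_{C^{s+2}}\le C(\|w\|_\infty+\|Lw\|_{C^s}),\qquad\|P_tf\|_{C^s}\le C\|f\|_{C^s},\\
\|P_t\varphi-P_u\varphi\|_{C^{\lfloor s\rfloor+2}}\le C|t-u|^{\alpha/2}.
\end{gathered}
$$
The second bound follows by interpolating between the bounds for $P_t$ on $C^0$ and on $C^{s+2}$.

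**(E3) Krylov's estimate** [12, Chapter 2]. Suppose that $(b^a,S^a)\in\Theta$ for all $a$. Every Borel policy admits a weak solution of (1.1). For every control and every $p\ge d$,
$$\mathbb E_x\int_0^\infty e^{-\beta t}|f(X_t)|\,dt\le C\|f\|_p.$$
This periodic form follows from the estimate on a ball by restarting at successive exits from unit balls.

**(E4) Bellman equations** [20], [4, Chapter 8]. If $\theta^a\in\Theta$ and $r^a\in\mathcal R$, the equation $\beta V=\max_a(L_{\theta^a}V+r^a)$ has a unique $C^2$ solution, and $\|V\|_{C^2}\le C$.

For $0<h\le1$, define
$$
M_\theta=\frac1h\int_0^hP^\theta_t\,dt,\qquad F_\theta=\frac{P_h^\theta\varphi-\varphi}h,\qquad\|w\|_{h,p}=\|(I-h\Delta)w\|_p .
$$
Identity (1.3) reads $F_\theta=M_\theta L_\theta\varphi$. Since $(I-h\Delta)^{-1}$ is a contraction on $L^p$, (E1) gives, uniformly in $h$,
$$\|w\|_{h,p}\asymp\|w\|_p+h\|w\|_{W^{2,p}}\asymp\|w\|_p+h\|Lw\|_p.\tag{2.2}$$
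Combining this with (E1) and $hLM_\theta=P_h-I$, we obtain
$$\|M_\theta f\|_{h,p}\le C\|f\|_p,\qquad\|P_tf\|_{h,p}\le C\frac ht\|f\|_p\quad(0<t\le h).\tag{2.3}$$

## 3 The IDR method

We first describe the method. We then bound its error by the regression error and derive the convergence rates.

### 3.1 Regression and inversion

The data are $(x_i,a_i,R_i,x_i')$, $i=1,\dots,n$. Here $R_i$ is a reward observation, and $x'_i$ is the state reached from $x_i$ after action $a_i$ is held for time $h$.

Partition $\mathbb T^d$ into cubes of side $\delta$ and put $\bar n=n\delta^d$. For a cube $Q$, let $\zeta$ be a basis of the polynomials of degree at most $\lfloor s\rfloor+2$, orthonormal for the uniform probability on $Q$. For an action $a$, set
$$
I_Q=\{i:x_i\in Q,\ a_i=a\},\qquad\Gamma_Q=\sum_{i\in I_Q}\zeta(x_i)\zeta(x_i)^\top,\qquad\mathcal E_Q=\{\Gamma_Q\ge\tfrac12\mu\bar nI\},
$$
with $\mu$ as in Assumption 2 below. The local polynomial fit to responses $y_i$ is
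$$\mathrm{LP}^a[y](x)=\zeta(x)^\top\Gamma_Q^{-1}\sum_{i\in I_Q}\zeta(x_i)y_i,\qquad x\in Q,$$
on the event $\mathcal E_Q$, and zero otherwise.

**Algorithm 1 (IDR).** Let $p=\max\{d,4\}$ and $K=\lceil\log_2n\rceil$, and put
$$\delta_*=\max\big\{(nh)^{-\frac1{2s+d}},(h/n)^{\frac1{2s+d+4}}\big\},\qquad\delta=1/\max\{1,\lfloor1/\delta_*\rfloor\}.$$

1. With $y_i=(\varphi(x_i')-\varphi(x_i))/h$, compute $\widehat G^a=(I-h\Delta)\mathrm{LP}^a[y]$, differentiating separately inside each cube. Put $\widehat F^a=(I-h\Delta)^{-1}\widehat G^a$, where the inverse is taken on the whole torus.
2. Put $\widetilde r^a=\mathrm{LP}^a[R]$ and $\widehat r^a=\Pi\widetilde r^a$.
3. Start from $\theta_0^a=(0,I)$ and iterate
$$\theta^a_{j+1}=\Pi\big[\mathcal J\,M_{\theta_j^a}^{-1}\widehat F^a\big],\qquad j=0,\dots,K-1.\tag{3.1}$$
Put $\widehat\theta^a=\theta_K^a$.
4. Solve $\beta\widehat V=\max_a(L_{\widehat\theta^a}\widehat V+\widehat r^a)$. Return the policy $\widehat\pi$ that selects the first maximizing action.

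Each iteration in (3.1) consists of a linear equation and a convex projection. The analysis assumes that these, and the Bellman equation in step 4, are solved exactly.

### 3.2 Error analysis

We work under the following conditions.

**Assumption 1.** For every $a\in\mathcal A$, we have $\theta^a=(b^a,S^a)\in\Theta$ and $r^a\in\mathcal R$.

**Assumption 2.** The observations are independent and identically distributed, and:

- **(i)** The pair $(x_i,a_i)$ has a density with values in $[\mu,1/\mu]$, for some $\mu>0$. The density need not be known or continuous.
- **(ii)** Given $(x_i,a_i)=(x,a)$, the state $x_i'$ has law $P_h^{\theta^a}(x,\cdot)$.
- **(iii)** $|R_i|\le B$ and $\mathbb E[R_i\mid x_i,a_i]=r^{a_i}(x_i)$.

Two lemmas prepare the main estimate. Both hold for each fixed $p\in(1,\infty)$. The first shows that (3.1) is well defined.

**Lemma 3.1.** *There is $h_1>0$ such that, for $h\le h_1$ and $\theta\in\Theta$, the map $M_\theta:L^p\to W^{2,p}$ is bijective and*
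$$\|M_\theta^{-1}w\|_p\le C\|w\|_{h,p}.$$

**Proof.** Write $M=M_\theta$. Fix an integer $k\ge2C_1$ and let $h_1=1/(k+1)$. Define
$$E=P_{kh}(I-M),\qquad N=P_{kh}-hL\sum_{j=0}^{k-1}P_{jh}.$$
For $0\le t\le h$, (E1) gives
$$\|(P_{kh}-P_{kh+t})f\|_p\le\int_{kh}^{kh+t}\|LP_uf\|_p\,du\le\frac{C_1}k\|f\|_p.$$
Averaging over $t$ shows that $\|E\|_{L^p\to L^p}\le1/2$. Hence $I-E$ is invertible on $L^p$, and its inverse commutes with $M$. By (2.2), $\|Nw\|_p\le C\|w\|_{h,p}$.

Since $hLM=P_h-I$, the sum in $NM$ telescopes:
$$NM=P_{kh}M-(P_{kh}-I)=I-E\quad\text{on }L^p.$$
In the same way, $MN=I-E$ on $W^{2,p}$. Therefore $(I-E)^{-1}N$ is a two-sided inverse of $M$, and it satisfies the stated bound. ∎

The second lemma bounds the error made by using the wrong averaging operator in (1.3). This error is a small multiple of the model error, with no additive term.

**Lemma 3.2.** *For $h\le1$ and $\theta,\theta'\in\Theta$,*
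$$\|F_\theta-M_{\theta'}L_\theta\varphi\|_{h,p}\le Ch^{\alpha/2}\|\theta-\theta'\|_p.$$

**Proof.** Primes refer to $\theta'$. Differentiating $t\mapsto P_t'P_{h-t}\varphi$ gives Duhamel's formula
$$P_h\varphi-P'_h\varphi=\int_0^hP_t'(L-L')P_{h-t}\varphi\,dt.\tag{3.2}$$
Add the identity $P_h'\varphi-\varphi=\int_0^hP'_tL'\varphi\,dt$, and put $e_t=(L-L')(P_{h-t}\varphi-\varphi)$. We find
$$
F_\theta-M_{\theta'}L\varphi=\frac1h\int_0^hP'_te_t\,dt=M_{\theta'}e_0+\frac1h\int_0^hP_t'(e_t-e_0)\,dt.\tag{3.3}
$$
We have $\|(L-L')w\|_p\le C\|\theta-\theta'\|_p\|w\|_{C^2}$. Thus (E2) yields
$$\|e_0\|_p\le Ch^{\alpha/2}\|\theta-\theta'\|_p,\qquad\|e_t-e_0\|_p\le Ct^{\alpha/2}\|\theta-\theta'\|_p.$$
By (2.3), the $\|\cdot\|_{h,p}$ norm of (3.3) is at most
$$C\Big(h^{\alpha/2}+\int_0^ht^{\alpha/2-1}dt\Big)\|\theta-\theta'\|_p\le Ch^{\alpha/2}\|\theta-\theta'\|_p.\qquad∎$$

Now let $p=\max\{d,4\}$ and define the total error
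$$
\mathfrak e=\sum_a\big(\|\widehat\theta^a-\theta^a\|_p+\|\widehat r^a-r^a\|_p\big)+\|\widehat V-V^*\|_\infty+\|V^*-V^{\widehat\pi}\|_\infty .
$$
The next theorem is deterministic, so it applies to any regression method.

**Theorem 3.3.** *There is $h_0>0$, depending only on $d,s,B,\lambda$, such that the following hold for $0<h\le h_0$.*

*(i) For all $\theta,\theta'\in\Theta$,*
$$\|\theta-\theta'\|_p\le C\|F_\theta-F_{\theta'}\|_{h,p}.$$
*In particular, the map $\theta\mapsto P_h^\theta$ is injective on $\Theta$.*

*(ii) Under Assumption 1, for arbitrary inputs $\widehat F^a\in W^{2,p}$ and $\widetilde r^a\in L^p$,*
$$\mathfrak e\le C\sum_a\big(\|\widehat F^a-F_{\theta^a}\|_{h,p}+\|\widetilde r^a-r^a\|_p\big)+C2^{-K}.$$

**Proof.** We first recover the coefficients and then compare the values.

*Step 1. Estimates for the coefficients.* Let $\theta,\theta'\in\Theta$ and $w\in W^{2,p}$. By (2.1),
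$$\mathcal JM_{\theta'}^{-1}w-\theta=\mathcal JM_{\theta'}^{-1}\big[(w-F_\theta)+(F_\theta-M_{\theta'}L_\theta\varphi)\big].$$
Lemmas 3.1 and 3.2 give
$$\|\mathcal JM_{\theta'}^{-1}w-\theta\|_p\le C\|w-F_\theta\|_{h,p}+C_2h^{\alpha/2}\|\theta-\theta'\|_p.\tag{3.4}$$
Choose $h_0\le h_1$ with $C_2h_0^{\alpha/2}\le1/4$. For $w=F_{\theta'}$, the left side of (3.4) equals $\|\theta'-\theta\|_p$. Absorbing the last term proves (i).

Next take $w=\widehat F^a$, $\theta=\theta^a$ and $\theta'=\theta_j^a$. Since $\Pi$ at most doubles the distance to $\theta^a$,
$$\|\theta_{j+1}^a-\theta^a\|_p\le C\|\widehat F^a-F_{\theta^a}\|_{h,p}+\tfrac12\|\theta_j^a-\theta^a\|_p.$$
The set $\Theta$ is bounded, so iterating gives the required bound on $\|\widehat\theta^a-\theta^a\|_p$. Also $\|\widehat r^a-r^a\|_p\le2\|\widetilde r^a-r^a\|_p$.

*Step 2. Estimates for the values.* Define
$$D(x)=\max_a\big|(L_{\theta^a}-L_{\widehat\theta^a})\widehat V(x)+r^a(x)-\widehat r^a(x)\big|.$$
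By (E4),
$$\|D\|_p\le C\sum_a\big(\|\widehat\theta^a-\theta^a\|_p+\|\widehat r^a-r^a\|_p\big).$$
For any control of the true system, Itô's formula gives
$$
\mathbb E_x\int_0^\infty e^{-\beta t}r^{a_t}(X_t)\,dt-\widehat V(x)=\mathbb E_x\int_0^\infty e^{-\beta t}\big(L_{\theta^{a_t}}\widehat V+r^{a_t}-\beta\widehat V\big)(X_t)\,dt.
$$
By the equation for $\widehat V$, the expression in parentheses is at most $D$ for every action. It is at least $-D$ for the action chosen by $\widehat\pi$. Hence (E3) implies
$$\widehat V-C\|D\|_p\le V^{\widehat\pi}\le V^*\le\widehat V+C\|D\|_p.$$
Together with Step 1, this proves (ii). ∎

Inserting the error of the local polynomial fit gives the rate for control.

**Theorem 3.4.** *Under Assumptions 1 and 2, for all $n\ge1$ and $0<h\le h_0$, Algorithm 1 satisfies $(\mathbb E\,\mathfrak e^p)^{1/p}\le C\min\{1,\varepsilon(n,h)\}$. In particular,*
$$\mathbb E\|V^*-V^{\widehat\pi}\|_\infty\le C\Big[(nh)^{-\frac s{2s+d}}+(h/n)^{\frac s{2s+d+4}}\Big].$$

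**Proof.** See Appendix A. ∎

A faster rate is available for evaluating one smooth policy. Let $\omega_a\in\mathcal R$ be given action probabilities, so that $\omega_a\ge0$ and $\sum_a\omega_a=1$. As in [24], this randomized policy has generator $L^\omega=\sum_a\omega_aL_{\theta^a}$ and reward $r^\omega=\sum_a\omega_ar^a$. For a given initial density $\nu$ with $\|\nu\|_2\le B$, its value is
$$\mathcal V=\big\langle\nu,(\beta-L^\omega)^{-1}r^\omega\big\rangle.$$
The policy $\omega$ need not be the one that generated the data.

**Theorem 3.5.** *Suppose that Assumptions 1 and 2 hold and $s\ge2+d/2$. After decreasing $h_0$ if necessary, there is an estimator $\widehat{\mathcal V}$ such that, for $0<h\le h_0$ and $nh\ge1$,*
$$\mathbb E|\widehat{\mathcal V}-\mathcal V|\le C(nh)^{-1/2}.$$

**Proof.** See Appendix B. ∎

## 4 Lower bounds and examples

This section shows that the rates are optimal and examines two of the hypotheses.

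### 4.1 Minimax lower bounds

An *adaptive learner* chooses each $(x_i,a_i)$ using its earlier observations and its own randomness. It then observes $x'_i\sim P_h^{\theta^{a_i}}(x_i,\cdot)$. This covers Assumption 2, simulator access, and learning along a single trajectory.

**Theorem 4.1.** *Let $n\ge1$ and $0<h\le1$. The suprema below are over models satisfying Assumption 1. The bounds hold even if the reward is known and it is known that $S^a=I$.*

*(i) Every adaptive learner that returns a policy $\widehat\pi$ after $n$ transitions satisfies*
$$\sup\mathbb E\|V^*-V^{\widehat\pi}\|_\infty\ge c\min\{1,\varepsilon(n,h)\}.$$

*(ii) If the learner may also choose the duration $h_i\in(0,1]$ of each transition adaptively, then*
$$\sup\mathbb E\|V^*-V^{\widehat\pi}\|_\infty\ge c\,n^{-s/(2s+d+2)}.$$

*(iii) If $\nu\equiv1$ and $nh\ge1$, every adaptive learner satisfies $\sup\mathbb E|\widehat{\mathcal V}-\mathcal V|\ge c(nh)^{-1/2}$.*

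**Proof.** See Appendix C. ∎

**Remark 4.2.** For $h\le h_0$ and small $\epsilon$, the number of transitions necessary and sufficient for expected suboptimality $\epsilon$ is therefore
$$n\asymp\epsilon^{-2-d/s}\big(h^{-1}+h\,\epsilon^{-4/s}\big).$$
The first term reflects that a short transition says little about the drift. The second reflects that a long transition blurs fine spatial structure. They balance at $h\asymp\epsilon^{2/s}$, equivalently $h\asymp n^{-2/(2s+d+2)}$. At this step, Algorithm 1 attains the bound in (ii).

### 4.2 Examples of aliasing

**Example 1 (a large step).** Take $S=I$ and the constant drifts $b=\pm e_1/(2h)$. Both models lie in $\Theta$ when $h\ge1/(2B)$. Their displacements at time $h$ agree modulo $\mathbb Z^d$, so their transition kernels coincide. A threshold on $h$ is thus necessary in Theorem 3.3.

**Example 2 (no ellipticity).** Take $S=0$ and let $1/h$ be an integer. For a small constant $\eta>0$, the diffeomorphism
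$$\Psi(x)=x+\eta h^{s+1}\sin(2\pi x_1/h)\,e_1$$
commutes with translation by $he_1$. The flows $x+te_1$ and $\Psi(\Psi^{-1}(x)+te_1)$ therefore agree at every multiple of $h$. Their vector fields, $e_1$ and $(\partial_1\Psi)\circ\Psi^{-1}$, are bounded in $C^s$ uniformly in $h$ and differ by order $h^s$. Without ellipticity, identification can fail at arbitrarily small steps.

## 5 Conclusion

For uniformly elliptic systems, sampling at a sufficiently small fixed step causes no irreducible error in continuous-time reinforcement learning. Its cost for control is the statistical term $(h/n)^{s/(2s+d+4)}$, and this term is sharp. For sufficiently smooth coefficients, the rate for evaluating a smooth policy depends only on the total observation time $nh$.

The results concern a periodic state space and finitely many actions. The upper bounds use independent transitions and a fitted model, and we have not computed $h_0$ explicitly. Model-free algorithms with the same rates, and matching upper bounds along a single trajectory, are not established here.

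## Appendix A. Local polynomial estimates and proof of Theorem 3.4

Fix an action $a$ and assume $\bar n\ge1$. Suppose that $y_i=f(x_i)+\xi_i$ whenever $a_i=a$, where $\|f\|_{C^s}\le C$. Given the design $(x_i,a_i)_{i\le n}$, let the $\xi_i$ be independent and centred, with $p$-th moments at most $\sigma^p$. Write $|||Z|||=(\mathbb E|Z|^p)^{1/p}$.

On a cube $Q$ we have $|\zeta|\le C$, $|\Delta\zeta|\le C\delta^{-2}$ and $\mathbb E\Gamma_Q\ge\mu\bar nI$. The matrix Chernoff inequality [22] gives
$$\mathbb P(\mathcal E_Q^c)\le Ce^{-c\bar n}.\tag{A.1}$$
Let $q$ be a polynomial of degree at most $\lfloor s\rfloor+2$. On $\mathcal E_Q$, we have $\mathrm{LP}^a[y]-q=\zeta^\top(u_1+u_2)$, where
$$
u_1=\Gamma_Q^{-1}\sum_{i\in I_Q}\zeta(x_i)(f-q)(x_i),\qquad u_2=\Gamma_Q^{-1}\sum_{i\in I_Q}\zeta(x_i)\xi_i.
$$
Set $u_1=u_2=0$ outside $\mathcal E_Q$.

The least-squares map has norm $\lambda_{\min}(\Gamma_Q)^{-1/2}$. Hence $|u_1|\le C(|I_Q|/\bar n)^{1/2}\sup_Q|f-q|$, where $|I_Q|$ is binomial with mean at most $\bar n/\mu$. Given the design, the Marcinkiewicz–Zygmund inequality bounds the $L^p$ norm of $u_2$ by $C\sigma(\operatorname{tr}\Gamma_Q^{-1})^{1/2}$. It follows that
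$$|||u_1|||\le C\sup_Q|f-q|,\qquad|||u_2|||\le C\sigma\bar n^{-1/2}.\tag{A.2}$$

**Lemma A.1.** *For every $x$ and every deterministic $w\in L^2$,*
$$
\begin{aligned}
|||\mathrm{LP}^a[y](x)-f(x)|||&\le C\big(\delta^s+\sigma\bar n^{-1/2}+e^{-c\bar n}\big),\\
\mathbb E\langle w,\mathrm{LP}^a[y]-f\rangle^2&\le C\|w\|_2^2\big(\delta^{2s}+\sigma^2/n+e^{-c\bar n}\big).
\end{aligned}
$$

**Proof.** On each cube, let $q$ be a Taylor polynomial of $f$ of degree $\lfloor s\rfloor$. Then $\sup_Q|f-q|\le C\delta^s$, and the first bound follows from (A.1) and (A.2).

For the second bound, the part of the error other than $\zeta^\top u_2$ has pointwise second moment at most $C(\delta^{2s}+e^{-c\bar n})$. The Cauchy–Schwarz inequality controls its contribution.

For the remaining part, put $w_Q=\int_Qw\zeta$. Bessel's inequality gives $|w_Q|^2\le\delta^d\int_Qw^2$. Given the design, the variables $w_Q^\top u_2$ for different cubes are independent and centred. Their total variance is at most
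$$\sigma^2\sum_{Q:\ \mathcal E_Q\text{ holds}}w_Q^\top\Gamma_Q^{-1}w_Q\le C\sigma^2\|w\|_2^2/n.\qquad∎$$

**Proof of Theorem 3.4.** Since $\mathfrak e\le C$ always, we may assume $\delta_*\le1$. Then $\delta_*\le\delta\le2\delta_*$ and $\bar n\ge1$. Fix $a$, and write $\theta=\theta^a$, $F=F_\theta$ and $G=(I-h\Delta)F$.

*Step 1. Regularity of the regression function.* We have $F=M_\theta L\varphi$ and $hLF=(P_h-I)L\varphi$. Since $\|L\varphi\|_{C^s}\le C$, (E2) gives
$$\|F\|_{C^s}+h\|F\|_{C^{s+2}}\le C.\tag{A.3}$$
In particular, $\|G\|_\infty\le C$.

*Step 2. Polynomial approximation.* We claim that on each cube there is a polynomial $q$ of degree at most $\lfloor s\rfloor+2$ with
$$(1+h\delta^{-2})\sup_Q|F-q|+h\sup_Q|\Delta(F-q)|\le C\delta^s.\tag{A.4}$$
If $\delta^2\le h$, take the Taylor polynomial of degree $\lfloor s\rfloor+2$. By (A.3), the two suprema are at most $C\delta^{s+2}/h$ and $C\delta^s/h$.

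If $\delta^2>h$, take the Taylor polynomial of degree $\lfloor s\rfloor$. Then $|F-q|\le C\delta^s$ on the concentric cube of side $3\delta$ in $\mathbb R^d$. For $x\in Q$, the Hölder interpolation inequality on the ball $B(x,\sqrt h)$ gives
$$h|\Delta(F-q)(x)|\le C\Big(\sup_{B(x,\sqrt h)}|F-q|+h^{1+s/2}[F]_{s+2}\Big)\le C(\delta^s+h^{s/2}).$$
Here $[\cdot]_{s+2}$ is the top-order Hölder seminorm, which vanishes on $q$. This proves (A.4).

*Step 3. The rate.* The responses $y_i=(\varphi(x_i')-\varphi(x_i))/h$ have conditional mean $F(x_i)$. By Itô's formula and the Burkholder–Davis–Gundy inequality, we may take $\sigma=Ch^{-1/2}$. On $\mathcal E_Q$,
$$\widehat G^a-G=(I-h\Delta)\big[\zeta^\top(u_1+u_2)+q-F\big]\quad\text{in }Q.$$
By (A.1), (A.2) and (A.4), for every $x$,
$$|||\widehat G^a(x)-G(x)|||\le C\Big(\delta^s+\frac{1+h\delta^{-2}}{\sqrt{nh\delta^d}}\Big)\le C\delta^s.$$
The first inequality absorbs $e^{-c\bar n}\le C\bar n^{-1/2}$. The second uses $\delta\ge\delta_*$.

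Since $\|\widehat F^a-F\|_{h,p}=\|\widehat G^a-G\|_p$, Fubini's theorem gives $\mathbb E\|\widehat F^a-F\|_{h,p}^p\le C\delta^{sp}$. Lemma A.1 with $\sigma=2B$ gives the same bound for $\|\widetilde r^a-r^a\|_p$. Finally, $2^{-K}\le1/n\le\delta_*^s$ and $\delta^s\le C\varepsilon(n,h)$. Theorem 3.3(ii) completes the proof. ∎

## Appendix B. Proof of Theorem 3.5

Run Algorithm 1 on the first half of the sample and condition on that half. Hats refer to the fitted model. Put
$$v^a=\theta^a-\widehat\theta^a,\qquad e=\sum_a\big(\|v^a\|_4+\|r^a-\widehat r^a\|_4\big).$$

*Step 1. Linearization of the value.* Define
$$U=(\beta-L^\omega)^{-1}r^\omega,\qquad\widehat U=(\beta-\widehat L^\omega)^{-1}\widehat r^\omega,\qquad\rho=\big(\beta-(\widehat L^\omega)^*\big)^{-1}\nu.$$
The mixed coefficients belong to our class with a larger $B$. Since $s>2$, (E1) and (E2) give $\|\rho\|_{W^{2,2}}+\|\widehat U\|_{C^4}\le C$. Subtracting the equations for $U$ and $\widehat U$ in two ways, we get
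$$
\begin{aligned}
(\beta-L^\omega)(U-\widehat U)&=(L^\omega-\widehat L^\omega)\widehat U+r^\omega-\widehat r^\omega,\\
(\beta-\widehat L^\omega)(U-\widehat U)&=(L^\omega-\widehat L^\omega)U+r^\omega-\widehat r^\omega.
\end{aligned}
$$
The first identity gives $\|U-\widehat U\|_{W^{2,4}}\le Ce$. Pair the second with $\rho$ and replace $U$ by $\widehat U$ on its right side. Hölder's inequality yields
$$
\mathcal V=\langle\nu,\widehat U\rangle+\sum_a\big[\ell_a(v^a)+\langle\rho\omega_a,r^a-\widehat r^a\rangle\big]+O(e^2),\tag{B.1}
$$
where $\ell_a(v)=\langle\rho\omega_a,L_v\widehat U\rangle$.

*Step 2. Representation of the linear term.* Let $\|f\|_-=\|(I-h\Delta)^{-1}f\|_2$. This is the norm dual to $\|\cdot\|_{h,2}$. By (2.2) and duality,
$$\|mf\|_-\le C\|m\|_{C^2}\|f\|_-,\qquad|\ell_a(v)|\le C\|v\|_-.\tag{B.2}$$
The second bound holds because $\rho\omega_a\nabla\widehat U$ and $\rho\omega_a\nabla^2\widehat U$ are bounded in $W^{2,2}$.

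Fix $a$, and let $\widehat P_t$ and $\widehat M$ belong to $\widehat\theta^a$. The proofs of (2.3) and Lemma 3.1 use only (E1). They therefore apply to the adjoint semigroup with $p=2$, after decreasing $h_0$. By duality,
$$\|\widehat Mf\|_2\asymp\|f\|_-,\qquad\|\widehat P_tf\|_2\le C\frac ht\|f\|_-\quad(0<t\le h).\tag{B.3}$$
For $v\in L^2$, put $e_t=L_v(\widehat P_{h-t}\varphi-\varphi)$ and define
$$
D_av=\frac1h\int_0^h\widehat P_tL_v\widehat P_{h-t}\varphi\,dt=\widehat ML_v\varphi+\widehat Me_0+\frac1h\int_0^h\widehat P_t(e_t-e_0)\,dt.
$$
By (2.1), (B.2) and (B.3), the first term on the right has $L^2$ norm at least $c\|v\|_-$. Since $\lfloor s\rfloor+2\ge4$, (E2) and (B.2) give
$$\|e_0\|_-\le Ch^{\alpha/2}\|v\|_-,\qquad\|e_t-e_0\|_-\le Ct^{\alpha/2}\|v\|_-.$$
By (B.3), the other two terms have norm at most $Ch^{\alpha/2}\|v\|_-$. For $h_0$ small enough, we conclude that
$$|\ell_a(v)|\le C\|v\|_-\le C\|D_av\|_2.$$
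The Riesz representation theorem now gives a unique $w_a$ in the closure of the range of $D_a$ such that
$$\ell_a(v)=\langle w_a,D_av\rangle\ \text{ for all }v,\qquad\|w_a\|_2\le C.\tag{B.4}$$
The function $w_a$ is determined by the fitted model.

*Step 3. Linearization of the regression function.* Let $P_t=P_t^{\theta^a}$. By (3.2),
$$F_{\theta^a}-F_{\widehat\theta^a}-D_av^a=\frac1h\int_0^h\widehat P_tL_{v^a}(P_{h-t}-\widehat P_{h-t})\varphi\,dt.$$
Lemma 3.2 and (2.3) imply $\|F_\theta-F_{\theta'}\|_{h,4}\le C\|\theta-\theta'\|_4$. Apply this with an arbitrary step $u\le h$ in place of $h$. By (2.2), it gives $\|(P_u-\widehat P_u)\varphi\|_{W^{2,4}}\le C\|v^a\|_4$. Hölder's inequality then yields
$$\|F_{\theta^a}-F_{\widehat\theta^a}-D_av^a\|_2\le Ce^2.\tag{B.5}$$

*Step 4. The estimator.* Let $n'$ be the size of the second half of the sample. On that half, compute $\check F^a=\mathrm{LP}^a[y]$ and $\check r^a=\mathrm{LP}^a[R]$ with $\delta=1/\lfloor(n')^{1/(2s)}\rfloor$. Set
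$$
\widehat{\mathcal V}=\langle\nu,\widehat U\rangle+\sum_a\big[\langle w_a,\check F^a-F_{\widehat\theta^a}\rangle+\langle\rho\omega_a,\check r^a-\widehat r^a\rangle\big].
$$
By (B.1), (B.4) and (B.5),
$$\widehat{\mathcal V}-\mathcal V=\sum_a\big[\langle w_a,\check F^a-F_{\theta^a}\rangle+\langle\rho\omega_a,\check r^a-r^a\rangle\big]+O(e^2).$$
Here $\delta^{2s}\le C/n$ and $n'\delta^d\ge(n')^{1-d/(2s)}$. By Lemma A.1 and (A.3), the sum has conditional second moment at most $C/(nh)$.

Theorem 3.4 gives $\mathbb Ee^2\le C\varepsilon(n,h)^2$. Since $h/n\le1/(nh)\le1$ and $2s\ge d+4$, we have $\varepsilon(n,h)^2\le4(nh)^{-1/2}$. This proves the theorem. ∎

## Appendix C. Proof of Theorem 4.1

Let $g_t$ be the density of $\mathcal N(0,tI)$ on $\mathbb R^d$, and put $\kappa=5/4$. We need Gaussian bounds whose variances are close to each other. They are standard, and we include the short argument.

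**Lemma C.1.** *Let $b$ be smooth, periodic and divergence free, with $|b|\le1$ and $\|b\|_{C^\alpha}\le1$. Let $p_t$ be the transition density of $\frac12\Delta+b\cdot\nabla$ on $\mathbb R^d$. For $0<t\le1$ and $j=0,1,2$,*
$$
|\nabla_x^jp_t(x,y)|+|\nabla_y^jp_t(x,y)|\le Ct^{-j/2}g_{\kappa t}(x-y),\qquad p_t(x,y)\ge c\,g_{t/\kappa}(x-y).
$$

**Proof.** Put $\kappa'=9/8$. We have $g_t\le Cg_{\kappa't}$ and $|\nabla g_t|\le Ct^{-1/2}g_{\kappa't}$. Iterate the identity
$$p_t(x,y)=g_t(x-y)+\int_0^t\!\!\int p_u(x,z)\,b(z)\cdot\nabla g_{t-u}(z-y)\,dz\,du.$$
The $m$-th term of the resulting series is at most $C^{m+1}t^{m/2}g_{\kappa't}(x-y)/\Gamma(1+m/2)$ in absolute value. Hence $p_t\le Cg_{\kappa't}$.

The rescaled interior Schauder estimate [13] on $(t/2,t]\times B(x,\sqrt t)$ now gives
$$t^{j/2}|\nabla_x^jp_t(x,y)|\le Ct^{-d/2}\exp\Big(-\frac{(|x-y|-\sqrt t)_+^2}{2\kappa't}\Big)\le Cg_{\kappa t}(x-y).$$
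Since $\operatorname{div}b=0$, exchanging $x$ and $y$ gives the density for the drift $-b$. This proves the bounds in $y$.

For the lower bound, Girsanov's theorem writes $p_t(x,y)/g_t(x-y)$ as the expectation of
$$\exp\Big(\int_0^tb(Z_u)\cdot dZ_u-\frac12\int_0^t|b(Z_u)|^2du\Big),$$
where $Z$ is the Brownian bridge from $x$ to $y$. The drift $(y-Z_u)/(t-u)$ of the bridge has expected norm at most $|x-y|/t+\sqrt{d/(t-u)}$. By Jensen's inequality,
$$p_t(x,y)\ge g_t(x-y)\,e^{-|x-y|-2\sqrt d-1/2}\ge c\,g_{t/\kappa}(x-y).\qquad∎$$

We now construct the hard models. Let $1/\delta$ be a multiple of $8$. Divide the slab $\{0\le x_1\le1/8\}$ into $m=\delta^{-d}/8$ cubes $Q_k=z_k+[0,\delta]^d$. Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$, and let $\psi_k$ be the periodic extension of $\psi((x-z_k)/\delta)$. For $\eta>0$ and $\tau\in\{-1,1\}^m$, define
$$b_k=\eta\delta^{s+2}\big(\partial_2\partial_1\psi_k,\,-\partial_1^2\psi_k,\,0,\dots,0\big),\qquad b_\tau=\sum_k\tau_kb_k.$$
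These fields are divergence free, with $\|b_\tau\|_\infty\le C\eta\delta^s$ and $\|b_\tau\|_{C^s}\le C\eta$. Take $\eta$ small enough that $(b_\tau,I)\in\Theta$ and Lemma C.1 applies. The constants below do not depend on $\eta$.

Let $P_h^\tau$ be the transition kernel of $(b_\tau,I)$. Let $\tau^k$ denote $\tau$ with its $k$-th sign reversed.

**Lemma C.2.** *For all $x$, $\tau$ and $0<h\le1$,*
$$\sum_k\mathrm{KL}\big(P_h^\tau(x,\cdot)\,\big\|\,P_h^{\tau^k}(x,\cdot)\big)\le C\eta^2\delta^{2s}\min\{h,\delta^4/h\}.$$

**Proof.** By data processing, we may work on $\mathbb R^d$. Girsanov's theorem bounds the $k$-th term by $2\mathbb E\int_0^h|b_k(X_t)|^2dt$, where $X$ has drift $b_\tau$. The supports of the $b_k$ are disjoint, so the sum is at most $C\eta^2\delta^{2s}h$.

For the other bound, let $p$ and $p^k$ be the densities for $\tau$ and $\tau^k$. Fix $y$, and write $f=p_t(x,\cdot)$ and $w=p^k_{h-t}(\cdot,y)$. Duhamel's formula gives
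$$p_h(x,y)-p_h^k(x,y)=2\tau_k\int_0^hH_k(t)\,dt,\qquad H_k(t)=\int_{\mathbb R^d}f\,b_k\cdot\nabla w.$$
Integration by parts gives two further expressions:
$$H_k(t)=-\int w\,b_k\cdot\nabla f=-\eta\delta^{s+2}\int\psi_k\,\partial_1\big(\partial_1f\,\partial_2w-\partial_2f\,\partial_1w\big).$$
Put $\bar t=\min\{t,h-t\}$ and $\gamma(t)=\min\{1,\delta^2/\bar t\}$. Apply Lemma C.1 to the three expressions for $H_k$ and keep the smallest bound. This yields
$$
\begin{aligned}
|H_k(t)|&\le C\eta\delta^sh^{-1/2}\gamma(t)\int_{Q_k+\mathbb Z^d}g_{\kappa t}(x-z)\,g_{\kappa(h-t)}(z-y)\,dz\\
&=C\eta\delta^sh^{-1/2}\gamma(t)\,g_{\kappa h}(x-y)\,q_k(t).
\end{aligned}
$$
Here $q_k(t)$ is the probability that a Gaussian vector with covariance $\kappa t(h-t)h^{-1}I$ lies in $Q_k+\mathbb Z^d$. Its periodized density is at most $C\bar t^{-d/2}$. Thus $q_k(t)\le C\gamma(t)^{d/2}$, and since $\sum_kq_k(t)\le1$,
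$$\Big(\sum_kq_k(t)^2\Big)^{1/2}\le C\gamma(t)^{d/4}.$$
We have $\int_0^h\gamma(t)^{1+d/4}dt\le C\delta^2$. Minkowski's inequality therefore gives
$$\sum_k\big|p_h(x,y)-p_h^k(x,y)\big|^2\le C\eta^2\delta^{2s+4}h^{-1}g_{\kappa h}(x-y)^2.$$
Bound each relative entropy by the $\chi^2$ divergence and use $p_h^k\ge c\,g_{h/\kappa}$. Because $2/\kappa>\kappa$, the integral $\int g_{\kappa h}^2/g_{h/\kappa}$ is a finite constant independent of $h$. This proves the lemma. ∎

**Proof of Theorem 4.1.**

*Step 1. An expansion of the value.* Let $v(x)=c_0\sin(2\pi x_1)$. Give every action the diffusion matrix $I$ and the reward $r=(\beta-\frac12\Delta)v$. Choose $c_0>0$ so that $r\in\mathcal R$.

Let $V_u$ be the value under a bounded Borel closed-loop drift $u$. By Itô's formula,
$$V_u(x)=v(x)+\mathbb E_x\int_0^\infty e^{-\beta t}(u\cdot\nabla v)(X_t)\,dt.$$
If $X_0$ is uniform, Girsanov's theorem and Pinsker's inequality show that the law of $X_t$ is within $\|u\|_\infty\sqrt t/2$ of the uniform law in total variation. Since $\int v=0$,
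$$\int V_u=\frac1\beta\int u\cdot\nabla v+O(\|u\|_\infty^2).\tag{C.1}$$

*Step 2. Reduction to testing.* In model $\tau$, one action, labelled $1$, has drift $b_\tau$. All other actions have drift zero.

Put $A_k=b_k\cdot\nabla v$. We have $\partial_1v\ge c$ on the slab and $\partial_1\partial_2\psi\not\equiv0$, so $\|A_k\|_1\ge c\eta\delta^{s+d}$. Define
$$\Lambda_k(\pi,\pm1)=\int\big[(\pm A_k)_+-\mathbf 1_{\{\pi=1\}}(\pm A_k)\big].$$
These quantities are nonnegative, and $\Lambda_k(\pi,1)+\Lambda_k(\pi,-1)=\|A_k\|_1$.

Compare $\pi$ with a policy that plays action $1$ exactly where $b_\tau\cdot\nabla v>0$. By (C.1),
$$\|V^*-V^\pi\|_\infty\ge\frac1\beta\sum_k\Lambda_k(\pi,\tau_k)-C\eta^2\delta^{2s}.$$
Let $\mathbb P_\tau$ be the law of the learner's observations and randomness in model $\tau$. Pairing $\tau$ with $\tau^k$, as in Assouad's method, gives
$$
2^{-m}\sum_\tau\mathbb E_\tau\|V^*-V^{\widehat\pi}\|_\infty\ge c\eta\delta^s\Big(1-\max_\tau\frac1m\sum_k\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau^k})\Big)-C\eta^2\delta^{2s}.\tag{C.2}
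$$

*Step 3. Choice of scale.* Lemma C.2 is uniform in the starting state. The chain rule for relative entropy, followed by the Pinsker and Cauchy–Schwarz inequalities, therefore gives
$$\frac1m\sum_k\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau^k})\le C\eta\Big(n\delta^{2s+d}\min\{h,\delta^4/h\}\Big)^{1/2}$$
for every adaptive learner.

Take $\delta=1/(8\lceil1/\delta_*\rceil)$, with $\delta_*$ as in Algorithm 1. Then $\min\{1,\delta_*\}/16\le\delta\le\delta_*$, and the right side is at most $C\eta$. For a sufficiently small constant $\eta$, the right side of (C.2) is at least $c\delta^s$. This proves (i).

For (ii), use $\min\{h_i,\delta^4/h_i\}\le\delta^2$ in the chain rule. The same argument then applies with $\delta_*=n^{-1/(2s+d+2)}$.

*Step 4. Policy evaluation.* Consider two models in which every action has drift $\pm\eta(nh)^{-1/2}\cos(2\pi x_1)e_1$. By (C.1), for small $\eta$ their values differ by at least $c\eta(nh)^{-1/2}$. By Girsanov's theorem and the chain rule, the relative entropy between the two laws of the data is at most $2\eta^2$. Le Cam's two-point inequality [23] proves (iii). ∎
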